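# BAYESIAN (s,S) POLICIES ATTAIN THE MINIMAX RATE OF REGRET WHEN THE DEMAND DISTRIBUTION IS NOT KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies an inventory problem with backlogging, immediate delivery, a fixed order cost and observed i.i.d. demand. The firm has a Dirichlet process prior and follows the exact Bayesian optimal policy. Larson, Olson and Sharma showed that its values and decisions converge as data accumulate. We determine what the policy costs under the true distribution. Let $n$ be the number of initial observations and $H$ the discounted length of the horizon. If the holding cost is positive and the prior forecast has finite variance, the firm's expected cost exceeds that of a fully informed firm by at most $CH/\sqrt{n+H}$. One constant serves for every $n$, horizon, discount factor and initial stock, and for all demand distributions with mean at least $\mu>0$ and second moment at most $M$. The prior need bear no relation to the truth. When $M$ is large enough relative to $\mu$ and the costs, no policy improves on this worst-case bound by more than a constant factor. Under the same assumptions, for initial stocks bounded above, the value function converges at the best possible rate $H/\sqrt{n+1}$.

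## 1. INTRODUCTION

A firm that learns about demand pays for its ignorance while it learns. Early Bayesian inventory models placed demand in a parametric family (Scarf [1959], Iglehart [1964], Azoury [1985]). Larson, Olson and Sharma [1991], hereafter LOS, used a Dirichlet process prior and allowed a fixed order cost. Their main result, Theorem 5, holds the horizon and the discount factor fixed. It states that the Bayesian value function converges to the full-information value function, and that the current order becomes nearly optimal. If the orders converge, the limiting $(s,S)$ rule is optimal. The theorem gives no rate and does not bound the total loss, or *regret*, from following the policy.

Later work obtains rates for other procedures. Ban [2020] and Zhang, Ye and Haskell [2020] study the limiting distribution of $(s,S)$ rules computed from empirical distributions. Xie, Ma and Xin [2024] bound the error of rules fitted to independent demand trajectories, and Hao, Xu and Hu [2026] treat a single growing record. Shapiro, Zhou, Lin and Wang [2023] obtain root-$n$ convergence for a parametric Bayesian scheme that holds the posterior fixed when planning. The closest result on regret is that of Davoodi, Katehakis and Yang [2022]. For discrete demand and a fixed order cost they design a policy with regret $O(\sqrt{T\log T})$ over $T$ periods. Yuan, Luo and Shi [2021] obtain $O(\sqrt T\log T)$ under censored demand, a harder setting that is not treated here.

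This paper shows that the Bayesian policy itself, without modification, has regret $O(H/\sqrt{n+H})$. With no initial data this is $O(\sqrt T)$ over $T$ undiscounted periods, and $O((1-\beta)^{-1/2})$ over an infinite horizon with discount factor $\beta$. There is no logarithmic factor. Demand may be discrete or continuous, and unbounded, provided it has a positive mean and finite variance. We know of no earlier regret bound for this policy.

Bayesian optimality does not by itself give such a bound, because it controls only an average over the prior. The Dirichlet process lives on discrete distributions. The firm therefore expects past demands to recur exactly, which never happens if the true distribution is continuous. In addition, the fixed cost makes the optimal order discontinuous in the data.

Section 2 sets out the model. Section 3 bounds the response of the value function to the stock and to a single observation. Section 4 gives the rates of convergence and the regret bound. Section 5 shows that the bounds on expected error and regret cannot be improved, and that a positive mean is needed. Section 6 concludes. All proofs are in the Appendix.

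## 2. THE MODEL AND THE FIRM'S BELIEFS

In each period the firm raises its stock from $x$ to a level $z\ge x$ and then observes a demand $\omega\ge0$. It pays $K+c(z-x)$ if $z>x$, and it pays $h(z-\omega)^++p(\omega-z)^+$ in any case. The next period's stock is $z-\omega$. We assume $h>0$, $K\ge0$ and $0\le c<p$. The horizon is $T\in\{1,2,\dots,\infty\}$ and the discount factor is $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$. Put
$$H=\sum_{k=0}^{T-1}\beta^k .$$

Write $m_r(F)=\int\omega^r\,dF$. The demands $\omega_1,\omega_2,\dots$ are independent, with a common distribution $F^*$ in
$$\mathcal F(\mu,M)=\{F:\ m_1(F)\ge\mu,\ m_2(F)\le M\},\qquad \mu>0.$$
Every demand distribution with finite variance, except the point mass at zero, belongs to such a class. Expectation under $F^*$ is written $E^*$. The first $n\ge0$ demands are seen before planning begins. Periods are numbered $i=n,\dots,N-1$, where $N=n+T$, so that in period $i$ the firm has seen $i$ demands.

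For a finite measure $\gamma$, let $|\gamma|$ be its total mass and let $\bar\gamma=\gamma/|\gamma|$. The prior is a Dirichlet process whose parameter $\alpha$ is a finite non-null measure on $[0,\infty)$ with $m_2(\bar\alpha)<\infty$. Put $\alpha_i=\alpha+\sum_{k\le i}\delta_{\omega_k}$ and $F_i=\bar\alpha_i$.

Below, $\gamma$ always denotes $\alpha$ plus finitely many unit atoms. Under $E_\gamma$, a distribution $P$ is drawn from the Dirichlet process with parameter $\gamma$, and new demands are drawn independently from $P$. We write $\gamma_k$ for $\gamma$ plus unit atoms at the first $k$ new demands.

**Fact 1 (Ferguson [1973]).** *Under $E_\gamma$, $P(I)$ is Beta$(\gamma(I),|\gamma|-\gamma(I))$ for each Borel set $I$. After $k$ demands the posterior is a Dirichlet process with parameter $\gamma_k$, and the next demand has distribution $\bar\gamma_k$. In particular, $\bar\gamma_k(I)$ is a martingale with variance at most $1/(4|\gamma|)$.*

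Let $V_T(x,\alpha_n)$ be the minimal expected discounted cost under the firm's beliefs, and let $V_T^*(x)$ be the minimal cost when $F^*$ is known. As in Veinott [1966], purchase costs can be absorbed into the other costs. Set $c_i=(1-\beta)c$ for $i<N-1$, set $c_{N-1}=c$, and define
$$\ell_i(y)=(h+c_i)y^++(p-c_i)y^- .$$
Summation by parts shows that the expected cost of any policy is the expectation of
$$-cx+\sum_{i=n}^{N-1}\beta^{i-n}\big[c\,\omega_{i+1}+K1(z_i>x_i)+\ell_i(z_i-\omega_{i+1})\big].$$
Consequently
$$V_T(x,\alpha_n)=-cx+cHm_1(F_n)+W_n(x,\alpha_n),\tag{2.1}$$
where $W_i$ is the minimal cost from period $i$ when only the last two terms in brackets are charged. The same identity links $V_T^*$, $F^*$ and the full-information value $W_n^*$.

**Fact 2 (LOS, Theorems 2 and 3; Scarf [1960]; Schäl [1975]).** *With $W_N=0$ when $T$ is finite,*
$$W_i(x,\gamma)=\min_{z\ge x}\{K1(z>x)+Q_i(z,\gamma)\},$$
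$$Q_i(z,\gamma)=\int[\ell_i(z-\omega)+\beta W_{i+1}(z-\omega,\gamma+\delta_\omega)]\,d\bar\gamma(\omega).$$
*Every measurable selection of minimizers is optimal, and one such selection is a history-dependent $(s,S)$ rule. The corresponding statements hold for $W_i^*$ and $Q_i^*$ when $F^*$ is known.*

For finite $T$ the backward induction behind Fact 2 does not use $\beta<1$. We call any such selection a *Bayes policy*, and write $(s_T^n,S_T^n)$ for the critical numbers in period $n$.

The *regret* of a policy is its expected cost under $E^*$ minus $V_T^*(x)$. The expectation covers the $n$ initial observations. The loss from a single decision is
$$g_i(x,z)=K1(z>x)+Q_i^*(z)-W_i^*(x)\ \ge0 .$$
For $i=n$, this is the quantity that Theorem 5(ii) of LOS shows to be eventually small.

Fix $\bar x\ge0$. Throughout, $C$ denotes a positive constant, which may change from line to line and depends only on $h,p,c,K,\alpha,\mu,M$ and $\bar x$. It never depends on $n$, $T$, $\beta$ or the particular $F^*$.

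## 3. BOUNDS ON POLICIES AND VALUE FUNCTIONS

Let $\kappa=K/(p-c)$ and $\zeta=h/(2(h+p))$. The first lemma adapts the classical bounds of Veinott [1966] to a firm that learns.

**LEMMA 1.** *In either the Bayesian or the full-information problem, let $F$ be the current forecast of demand, and let $y\ge0$ satisfy $F((y,\infty))\le\zeta$. Every optimal level $z$ at stock $x$ satisfies $z\ge-\kappa$. Moreover, $z=x$ if $x\ge y$, and $z\le y+2K/h$ if $x<y$. The bound $z\ge-\kappa$ also holds when levels are subject to a nonnegative cap.*

Define
$$d=\frac\mu2,\qquad \theta=\frac{\mu^2}{16M},\qquad q=\max\Big\{\bar x,\,2\sqrt{M/\zeta}\Big\},\qquad b=q+\frac{2K}h,\qquad D=b+\kappa+1.$$
The Cauchy–Schwarz and Markov inequalities give
$$F^*([d,\infty))\ge4\theta,\qquad F^*((q,\infty))\le\zeta/4 .\tag{3.1}$$
Put $A(\gamma)=\gamma([d,\infty))$. When $A(\gamma)>1$, put $\lambda(\gamma)=(|\gamma|-1)/(A(\gamma)-1)$. By Fact 1, this equals $E_\gamma[1/P([d,\infty))]$. Call $\gamma$ *regular* if
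$$|\gamma|\ge2/\theta,\qquad \bar\gamma([d,\infty))\ge\theta,\qquad \bar\gamma((q,\infty))\le3\zeta/4 .$$
For regular $\gamma$ we have $A(\gamma)-1\ge\theta|\gamma|/2$ and $\lambda(\gamma)\le2/\theta$.

Unbounded demand is handled through an auxiliary *capped problem*.[1] In it, levels may not exceed $b$, and $\ell_i(z-\omega)$ is replaced by $\ell_i(z-\tilde\omega)$, where $\tilde\omega=\min(\omega,D)$. Under a forecast $F$, this replacement lowers the cost of every capped policy by the same amount,
$$Z_i(F)=\sum_{k=i}^{N-1}\beta^{k-i}(p-c_k)\int(\omega-D)^+dF .$$
Let $U_i(x,\gamma)$ and $U_i^*(x)$, for $x\le b$, be the Bayesian and full-information values of the capped problem. They satisfy the corresponding Bellman equations.

By Lemma 1, levels in the capped problem can be confined to $\mathcal Z(x)=[\max(x,-\kappa),b]$. Both values are therefore bounded, and both are constant in $x$ on $(-\infty,-\kappa)$. Any demand $\omega\ge D$ sends the stock into this region.

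**LEMMA 2.** *Let $x\le b$.*

*(i) $W_i^*(x)=U_i^*(x)+Z_i(F^*)$.*

*(ii) Let $\gamma$ be regular, and put $\varepsilon(\gamma)=CHe^{-|\gamma|/C}(1+m_2(\bar\gamma))^{1/2}$. Then*
$$0\le U_i(x,\gamma)+Z_i(\bar\gamma)-W_i(x,\gamma)\le\varepsilon(\gamma).$$
*Every Bayes level lies in $\mathcal Z(x)$ and attains the minimum in the capped Bellman equation to within $\varepsilon(\gamma)$.*

**LEMMA 3.** *Let $A(\gamma)>1$ and $x,x'\le b$.*

*(i) $|U_i(x,\gamma)-U_i(x',\gamma)|\le C\lambda(\gamma)\min\{1,|x-x'|\}$. The same holds for $U_i^*$ without the factor $\lambda(\gamma)$. For each $y\ge0$, $W_i^*$ is Lipschitz on $(-\infty,y]$ with constant $C(1+y)$.*

*(ii) For all demands $\omega,\omega'$,*
$$|U_i(x,\gamma+\delta_\omega)-U_i(x,\gamma+\delta_{\omega'})|\le \frac{CH\,|\tilde\omega-\tilde\omega'|}{A(\gamma)-1}.$$
*The same bound holds with $U_i(x,\cdot)$ replaced by $\gamma\mapsto E_\gamma U_j(0,\gamma_k)$, for any $j$ and $k$.*

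The error in the forecast is measured by
$$\Delta(\gamma)=\int_0^D|\bar\gamma([0,y])-F^*([0,y])|\,dy,\qquad \rho(\gamma)=\Delta(\gamma)+|\gamma|^{-1/2}.$$
Let $X_i=U_i-U_i^*$. Subtracting the two capped Bellman equations and using Lemma 2(i) gives
$$X_i(x,\gamma)=\min_{z\in\mathcal Z(x)}\Big\{g_i(x,z)+e_i(z,\gamma)+\beta\int X_{i+1}(z-\omega,\gamma+\delta_\omega)\,d\bar\gamma(\omega)\Big\},\tag{3.2}$$
where
$$e_i(z,\gamma)=\int[\ell_i(z-\tilde\omega)+\beta U^*_{i+1}(z-\omega)]\,d(\bar\gamma-F^*)(\omega).$$
The last integrand is $C$-Lipschitz and constant for $\omega\ge D$. Hence $|e_i(z,\gamma)|\le C\Delta(\gamma)$.

For finite $j$ with $i\le j\le N$, define
$$f_i^j(x,\gamma)=X_i(x,\gamma)-\beta^{j-i}E_\gamma X_j(0,\gamma_{j-i}).$$
This removes from $X_i$ the part that accrues from period $j$ onward.

**LEMMA 4.** *Let $x\le b$.*

*(i) $|X_i(x,\gamma)|\le CH\rho(\gamma)$ for every $\gamma$.*

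*(ii) If $\gamma$ is regular, then $|f_i^j(x,\gamma)|\le C\min\{H\rho(\gamma),\,1+(j-i)\rho(\gamma)\}$.*

*(iii) If $\gamma$ is regular, $i<j$ and $z\le b$, then $\omega\mapsto f^j_{i+1}(z-\omega,\gamma+\delta_\omega)$ is constant on $[D,\infty)$ and Lipschitz with constant $C(1+H/|\gamma|)$.*

The last lemma concerns sampling error alone. Write $\omega_k=(F^*)^{-1}(u_k)$, where the $u_k$ are independent and uniform on $(0,1)$. Let $\hat F_i$ be the empirical distribution of the first $i$ demands, and let $\mathrm{Var}^*$ denote variance under $F^*$.[2]

**LEMMA 5.** *For integers $i,B\ge1$ there are nonnegative functions $\chi$ and $r$ of $u_1,\dots,u_i$, with $E^*\chi^2\le(B/i)^2$ and $E^*r\le D/(2\sqrt{Bi})$, such that*
$$\int\psi\,d(F^*-\hat F_i)\le\eta\,\mathrm{Var}^*\psi+\frac{\chi}{4\eta}+\Lambda r$$
*simultaneously for all $\eta,\Lambda>0$ and all $\Lambda$-Lipschitz functions $\psi$ that are constant on $[D,\infty)$.*

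## 4. CONVERGENCE RATES AND REGRET OF (s,S) POLICIES UNDER LEARNING

The first theorem makes the convergence in Theorem 5 of LOS quantitative. After division by $H$, the convergence is uniform in the horizon and the discount factor. The orders need not be assumed to converge.

**THEOREM 6.** *Under the assumptions of Section 2, let $F^*\in\mathcal F(\mu,M)$.*

*(i) For all $n$, $T$ and $\beta$,*
$$E^*\sup_{x\le\bar x}|V_T(x,\alpha_n)-V_T^*(x)|\le \frac{CH}{\sqrt{n+1}} .$$

*(ii) With probability one,*
$$\sup\frac{|V_T(x,\alpha_n)-V_T^*(x)|+g_n(x,z)}{H}=O\Big(\sqrt{\frac{\log\log n}{n}}\Big),$$
*where the supremum is over $T$, $\beta$, $x\le\bar x$ and all Bayes levels $z$ at $x$.*

*(iii) With probability one, for each $T$ and $\beta$, the sequence $(s_T^n,S_T^n)$ is bounded, and each of its limit points is an optimal first-period rule for $F^*$.*

The main result concerns the cost of following the policy through the whole horizon.

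**THEOREM 7.** *Under the assumptions of Section 2, there is a constant $C=C(h,p,c,K,\alpha,\mu,M)$ such that every Bayes policy satisfies*
$$\mathrm{Regret}\ \le\ \frac{CH}{\sqrt{n+H}}$$
*for all $F^*\in\mathcal F(\mu,M)$, all $n$, $T$ and $\beta$, and every initial stock $x$.*

The difficulty in the proof is that (3.2) averages the continuation value over the firm's forecast, whereas regret is computed under $F^*$. Since a new observation affects all later periods, the available bound on the slope of the continuation value is $1+H/i$. Multiplying this by the forecast error gives $H/i^{3/2}$ in period $i$, which is too large.

We instead divide time into blocks of about $\sqrt i$ periods, on which $f_i^j$ is of order one. A concave transformation of $f_i^j$ then supplies a variance term with a favorable sign. Lemma 5 uses that term to reduce the error to $i^{-1/2}+H^{2/3}i^{-4/3}$, which has the required sum.

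## 5. LOWER BOUNDS

Let $h_0=\min\{h,p-c\}$ and $w=\max\{\mu,\,1+4K/h_0\}$. The next result carries over to a fixed order cost the two-point argument familiar from the newsvendor problem (see Besbes and Muharremoglu [2013]).

**THEOREM 8.** *Suppose $M\ge(w+1)^2$ and $x=0$. There is a constant $C_0>0$, depending only on the costs, such that the following hold for all $n$, $T$ and $\beta$.*

*(i) Every policy, randomized or not, has regret at least $C_0H/\sqrt{n+H}$ for some $F^*\in\mathcal F(\mu,M)$.*

*(ii) Every estimator of $V_T^*(0)$ from $n$ observations has mean absolute error at least $C_0H/\sqrt{n+1}$ for some $F^*\in\mathcal F(\mu,M)$.*

On these classes, therefore, the Bayes policy and the Bayesian value are both minimax optimal up to a constant factor, for every sample size, horizon and discount factor.

**EXAMPLE.** A positive mean is needed in Theorem 7. Let $\alpha=\delta_w$, $n=0$ and $x=0$. The firm is certain that demand will equal $w$, and by (A.8) below it orders up to $w$. If true demand is identically zero, it holds at least $w$ units throughout. Its regret is then at least $hwH$.

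## 6. CONCLUDING REMARKS

In this model a firm that maximizes subjective expected profit also secures the best attainable order of worst-case regret, even when its prior excludes the true distribution. The prior affects only the constant, which we have not tried to optimize. The proof relies on demand being observed in full, whatever the firm orders. It does not cover censored demand or delivery lags. Whether the Bayes policy has logarithmic regret when demand is smooth and the optimal rule is unique is left open.

## APPENDIX: PROOFS

The slopes of $\ell_i$ are at most $h+p$ in absolute value. We write $\bar\ell_i(z)$ for the expectation of $\ell_i(z-\omega)$ under the current forecast.

**Proof of Lemma 1.** The argument is the same in both problems, so beliefs are suppressed.

First, $W_{i+1}$ is nonincreasing on $(-\infty,0]$. To see this, let $x<x'\le0$. A firm starting from $x'$ can track an optimal firm starting from $x$, choosing in each period the larger of its own stock and the other firm's level. It orders only when the other does. Until the two levels coincide, its own level is the higher one and is nonpositive, so its cost is no larger. This imitation respects any nonnegative cap.

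It follows that $Q_i(z)-Q_i(0)\ge(p-c)|z|>K$ for $z<-\kappa$. Such a level is therefore not optimal.

Next, $W_{i+1}(x)\le K+W_{i+1}(x')$ for $x\le x'$, since from $x$ the firm can order up to the level that is optimal at $x'$. On $[y,\infty)$ the slope of $\bar\ell_i$ is at least $h-(h+p)\zeta=h/2$. Hence
$$Q_i(z)-Q_i(z')\ge\tfrac h2(z-z')-K\qquad\text{for }y\le z'<z .$$
If $x\ge y$, taking $z'=x$ shows that any order is strictly worse than none. If $x<y$, taking $z'=y$ shows that any $z>y+2K/h$ is strictly worse than $y$. //

**Proof of Lemma 2.** (i) By (3.1) and Lemma 1, an optimal policy for $F^*$ that starts at $x\le b$ never exceeds the cap.

(ii) Lemma 1 puts every Bayes level in $\mathcal Z(x)$. Capped policies are feasible in the original problem, so $W_i\le U_i+Z_i(\bar\gamma)$.

Let $\sigma$ be the first $k$ with $\bar\gamma_k((q,\infty))>\zeta$. The martingale $\bar\gamma_k((q,\infty))$ starts at or below $3\zeta/4$. Its $k$th increment is at most $1/(|\gamma|+k)$ in absolute value, and the squares of these bounds sum to at most $1/|\gamma|$. The maximal Azuma–Hoeffding inequality gives
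$$\Pr(\sigma<\infty)\le\exp(-\zeta^2|\gamma|/32).$$

Consider the policy that chooses the given Bayes level, follows a Bayes policy for the first $\sigma$ periods, and afterwards chooses the larger of its stock and zero. By Lemma 1 it respects the cap. Each period after the switch costs at most $C(1+\omega)$, and every future demand has marginal distribution $\bar\gamma$. By the Cauchy–Schwarz inequality, its cost in the original problem is at most
$$W_i(x,\gamma)+CH\Pr(\sigma<\infty)^{1/2}(1+m_2(\bar\gamma))^{1/2}\le W_i(x,\gamma)+\varepsilon(\gamma).$$
Its cost in the capped problem is thus at most $W_i-Z_i(\bar\gamma)+\varepsilon(\gamma)\le U_i+\varepsilon(\gamma)$. That cost is at least the capped Bellman objective at the given level, which is at least $U_i$. Both claims follow. //

**Proof of Lemma 3.** (i) Let $x<x'\le b$, and let $\tau$ be the number of demands needed for their sum to exceed $b+\kappa$.

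A firm at $x'$ can track an optimal firm at $x$ as in the proof of Lemma 1. The difference between their levels never increases. It vanishes after at most $\tau$ periods, because optimal levels are at least $-\kappa$.

Conversely, a firm at $x$ can wait until an optimal firm at $x'$ first orders, and then order up to the same level. This also happens after at most $\tau$ periods.

In neither case does the imitator pay an extra fixed cost. Hence
$$|U_i(x,\gamma)-U_i(x',\gamma)|\le(h+p)(x'-x)E_\gamma\tau .$$
The sum exceeds $b+\kappa$ once $\lfloor(b+\kappa)/d\rfloor+1$ demands of size at least $d$ have occurred. Therefore $E_\gamma\tau\le CE_\gamma[1/P([d,\infty))]=C\lambda(\gamma)$. Since $U_i$ is constant below $-\kappa$, the distance $x'-x$ may be replaced by $\min\{x'-x,b+\kappa\}$. This proves the first claim.

The same imitations apply to $U_i^*$, and to $W_i^*$ with $y$ in place of $b$. In those cases (3.1) bounds the expectation of $\tau$.

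(ii) For $k\ge1$, let
$$\Gamma_i(\gamma,k)=\sup_{x\le b}|U_i(x,\gamma+k\delta_\omega)-U_i(x,\gamma+k\delta_{\omega'})| .$$
Write $m=|\gamma|$ and $A=A(\gamma)$, and couple the next demands of the two firms as follows. With probability $k/(m+k)$ they are $\omega$ and $\omega'$, and $k$ rises by one. Otherwise both equal one draw from $\bar\gamma$, which is added to $\gamma$. Call the new state $(\gamma',k')$.

Under this coupling $k/(A-1)$ is a martingale, because its expected change is
$$\frac{k}{m+k}\cdot\frac1{A-1}+\frac{A}{m+k}\Big(\frac kA-\frac k{A-1}\Big)=0 .$$

Compare the two Bellman objectives at a common level $z$. The current costs and next stocks differ only on the first branch. There, by (i) and the bound $\lambda(\gamma+(k+1)\delta_\omega)\le(m+k)/(A-1)$, they contribute at most $C|\tilde\omega-\tilde\omega'|(m+k)/(A-1)$. Multiplying by the probability of that branch gives
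$$\Gamma_i(\gamma,k)\le C|\tilde\omega-\tilde\omega'|\frac{k}{A-1}+\beta E\,\Gamma_{i+1}(\gamma',k').$$
Iterate this inequality, using the martingale property and, when $T=\infty$, the boundedness of $U_i$. The result is
$$\Gamma_i(\gamma,k)\le CH|\tilde\omega-\tilde\omega'|\,\frac{k}{A-1} .$$
The case $k=1$ is the first claim. For the second, start the coupling from $(\gamma,1)$, run it for the required number of steps, apply this bound to $\Gamma_j$, and use the martingale property once more. //

**Proof of Lemma 4.** By Fact 1, $E_\gamma\Delta(\gamma_k)\le\Delta(\gamma)+D/(2\sqrt{|\gamma|})$. Hence
$$E_\gamma\rho(\gamma_k)\le C\rho(\gamma)\qquad\text{for all }k.\tag{A.1}$$

(i) By (3.2), $X_i$ is the minimal expected discounted sum of the costs $g+e$. The terms $g$ are nonnegative under every policy, and they vanish under a policy that is optimal for $F^*$. By (A.1), each term $e$ has expected absolute value at most $C\rho(\gamma)$.

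(ii) The first bound follows from (i) and (A.1). For the second, regard $X_i$ as the value of the problem on periods $i,\dots,j-1$ with costs $g+e$ and terminal cost $X_j$. As in (i), the value without the terminal cost is at most $C(j-i)\rho(\gamma)$ in absolute value.

By Lemma 3(i), the terminal cost differs from $X_j(0,\gamma_{j-i})$ by at most $C\lambda(\gamma_{j-i})$. The distribution of $X_j(0,\gamma_{j-i})$ does not depend on the policy. Finally, $\lambda(\gamma_k)$ is the posterior mean of $1/P([d,\infty))$, so $E_\gamma\lambda(\gamma_{j-i})=\lambda(\gamma)\le C$.

(iii) Apply Lemma 3(i) to the first argument, noting that $\lambda(\gamma+\delta_\omega)\le C$ and that $z-\omega$ may be replaced by $z-\tilde\omega$. Apply Lemma 3(ii) to the second argument in both terms of $f^j_{i+1}$, noting that $A(\gamma)-1\ge\theta|\gamma|/2$. //

**Proof of Lemma 5.** Divide $(0,1)$ into $B$ equal cells, and let $n_l$ be the number of $u_1,\dots,u_i$ in cell $l$. Let $\varphi$ be the density that equals $Bn_l/i$ on cell $l$. Let $\tilde F$ be the distribution of $(F^*)^{-1}(u)$ when $u$ has density $\varphi$. Put
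$$\chi=\int_0^1(\varphi-1)^2du,\qquad r=\int_0^D|\tilde F([0,y])-\hat F_i([0,y])|\,dy .$$
Since $\int(1-\varphi)\,du=0$, the Cauchy–Schwarz inequality gives
$$\int\psi\,d(F^*-\tilde F)\le(\chi\,\mathrm{Var}^*\psi)^{1/2}\le\eta\,\mathrm{Var}^*\psi+\frac\chi{4\eta}.$$
Integration by parts gives $\int\psi\,d(\tilde F-\hat F_i)\le\Lambda r$. Adding the two proves the inequality.

The variable $i\chi$ is Pearson's statistic for $B$ equally likely cells. It has mean $B-1$ and variance $2(B-1)(1-1/i)$, so $E^*\chi^2\le(B/i)^2$.

For fixed $y$, put $v=F^*([0,y])$. Then $\hat F_i([0,y])-\tilde F([0,y])$ is the average of the independent, centered variables
$$1(u_k\le v)-\Pr(u_k\le v\mid\text{cell of }u_k).$$
Each vanishes unless $u_k$ lies in the cell containing $v$, and so has variance at most $1/(4B)$. Hence $E^*r\le D/(2\sqrt{Bi})$. //

**Sampling estimates for Theorems 6 and 7.** The forecast is $F_i=(\alpha+i\hat F_i)/(|\alpha|+i)$. Thus $E^*m_2(F_i)\le C$. For every $\psi$ with $|\psi(\omega)|\le1+\omega$,
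$$E^*\Big(\int\psi\,d(F_i-F^*)\Big)^2\le\frac C{i+1},\qquad\text{and hence}\qquad E^*\Delta(\alpha_i)^2\le\frac C{i+1}.\tag{A.2}$$

Let $\mathcal T_t$ be the event that $F_t([d,\infty))\ge2\theta$ and $F_t((q,\infty))\le\zeta/2$. By (3.1), (A.2) and Chebyshev's inequality, $\Pr(\mathcal T_t^c)\le C/(t+1)$. Since $m_1(F_i)^2\le2M+2(m_1(F_i)-m_1(F^*))^2$, we obtain
$$E^*[(1+m_1(F_i)^2)1(\mathcal T_t^c)]\le\frac C{t+1}\qquad\text{for }i\ge t.\tag{A.3}$$

Adding at most $\lceil\sqrt t\rceil$ unit atoms to $\alpha_t$, for $t\ge1$, changes the forecast probability of any set by at most $2/\sqrt t$. So there is a constant $i_0\ge1$ with the following property: for $t\ge i_0$, on $\mathcal T_t$, the measure $\alpha_t$ and all measures obtained from it in this way are regular.

**Proof of Theorem 6.** Suppose $\alpha_n$ is regular, $x\le b$, and $z$ is a Bayes level. By Lemma 2(ii), $z$ attains the minimum in (3.2) to within $\varepsilon(\alpha_n)$. Lemma 4(i) and (A.1) then give $g_n(x,z)\le CH\rho(\alpha_n)+\varepsilon(\alpha_n)$. Combining this with (2.1) and Lemmas 2 and 4(i),
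$$\begin{aligned}&|V_T(x,\alpha_n)-V_T^*(x)|+g_n(x,z)\\&\quad\le CH\Big[\rho(\alpha_n)+|m_1(F_n)-m_1(F^*)|+\Big|\int(\omega-D)^+d(F_n-F^*)\Big|\Big]+2\varepsilon(\alpha_n).\end{aligned}\tag{A.4}$$

(i) For $n\ge i_0$, use (A.4) and (A.2) on $\mathcal T_n$. In the remaining cases, compare with the policy that always chooses the larger of its stock and zero. This gives $|V_T(x,\alpha_n)-V_T^*(x)|\le CH(1+m_1(F_n))$ for $x\le\bar x$. Now use (A.3) if $n\ge i_0$, and enlarge $C$ to cover $n<i_0$.

(ii) Almost surely, $\alpha_n$ is eventually regular and $m_2(F_n)$ is bounded. After division by $H$, the right side of (A.4) does not depend on $T$ or $\beta$. It has the stated order by the laws of the iterated logarithm for the empirical distribution function and for means of variables with finite variance.

(iii) For large $n$, Lemma 1 gives $-\kappa\le s_T^n\le S_T^n\le b$. Let $(s,S)$ be a limit point. The function $g=g_n$ does not depend on $n$, and $Q_n^*$ and $W_n^*$ are continuous by Lemma 3(i).

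Passing to the limit in (A.4) gives $g(x,S)=0$ for $x<s$, and $g(x,x)=0$ for $s<x\le b$. Lemma 1 gives $g(x,x)=0$ for $x>b$, and continuity gives it at $x=s$. //

**Proof of Theorem 7.** Take $\bar x=0$. Write $g_i$ for $g_i(x_i,z_i)$ along the path of the Bayes policy. Telescoping the definition of $g_i$ and using $W^*\ge0$ gives
$$\mathrm{Regret}\le E^*\sum_{i=n}^{N-1}\beta^{i-n}g_i .$$

*Step 1: a crude bound.* Let $y=\max\{b,\ m_1(F_i)/\zeta+2K/h\}$, and apply Markov's inequality and Lemma 1. If $x_i>y$, neither the Bayesian nor the informed firm orders, so $g_i=0$. Otherwise both choose levels in $[-\kappa,y]$, where $Q_i^*$ is Lipschitz with constant $C(1+y)$ by Lemma 3(i). In either case,
$$g_i\le C(1+m_1(F_i)^2).\tag{A.5}$$
In particular, $E^*g_i\le C$.

*Step 2: blocks.* Let $i_1=\max\{n,\ i_0,\ \lceil\sqrt H\rceil\}$. Divide the periods from $i_1$ onward into consecutive blocks. A block starting at $t$ consists of the periods $t\le i<j$, where $j=\min\{t+\lceil\sqrt t\rceil,N\}$. Within a block, $t\le i\le3t$. By (A.5) and (A.3), $E^*[g_i1(\mathcal T_t^c)]\le C/i$.

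Fix a block and work on $\mathcal T_t$. If $\gamma$ is $\alpha_t$ plus $i-t$ unit atoms, with $t\le i\le j$, then $\gamma$ is regular and $\rho(\gamma)\le C(\Delta(\alpha_t)+t^{-1/2})$. By Lemma 4(ii), for all such $i$ and $\gamma$ and all $x\le b$,
$$|f_i^j(x,\gamma)|\le R:=C\min\{1,H/\sqrt t\}\,\big(1+\sqrt t\,\Delta(\alpha_t)\big).$$
The number $R$ is known at time $t$, and (A.2) gives
$$(E^*R^2)^{1/2}\le C\min\{1,H/\sqrt t\}.\tag{A.6}$$

By Lemma 1, $g_i=0$ while $x_i>b$. Once $x_i\le b$, the stock remains at most $b$ through period $j$.

*Step 3: one period.* Suppose $t\le i<j$ and $x_i\le b$. Put
$$f_i=f_i^j(x_i,\alpha_i),\qquad \psi(\omega)=f^j_{i+1}(z_i-\omega,\alpha_i+\delta_\omega),\qquad \bar\psi=\int\psi\,dF^* .$$
Then $f_{i+1}=\psi(\omega_{i+1})$ and $|\psi|\le R$. By Lemma 4(iii), $\psi$ is constant on $[D,\infty)$ and has Lipschitz constant $C\Lambda_i$, where $\Lambda_i=1+H/i$.

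By Lemma 2(ii), $z_i$ attains the minimum in (3.2) to within $\varepsilon(\alpha_i)$. Subtract $\beta^{j-i}E_\gamma X_j(0,\gamma_{j-i})$, with $\gamma=\alpha_i$, from both sides. The law of iterated expectations gives
$$g_i+\beta\int\psi\,dF_i\le f_i+C\Delta(\alpha_i)+\varepsilon(\alpha_i).$$

Replacing $F_i$ by $\hat F_i$ changes the integral by at most $2R|\alpha|/i$. Now apply Lemma 5 with $\eta=1/(6R)$ and $B_i=\lceil(\Lambda_i^2\,i)^{1/3}\rceil$, and call the resulting variables $\chi_i$ and $r_i$. We obtain
$$f_i-\beta\bar\psi\ \ge\ g_i-\frac{\beta\,\mathrm{Var}^*\psi}{6R}-\xi_i,$$
where
$$\xi_i=C\Delta(\alpha_i)+\varepsilon(\alpha_i)+\frac{2R|\alpha|}i+\frac32R\chi_i+C\Lambda_ir_i .$$

Let $\Phi(v)=v-v^2/(4R)$. On $[-R,R]$ its slope lies in $[1/2,3/2]$. Since $g_i$, $\xi_i$ and the variance are nonnegative,
$$\Phi(f_i)-\Phi(\beta\bar\psi)\ \ge\ \frac{g_i}2-\frac{\beta\,\mathrm{Var}^*\psi}{4R}-\frac32\xi_i .$$
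On the other hand,
$$\Phi(\beta\bar\psi)\ \ge\ \beta\Phi(\bar\psi)=\beta\int\Phi(\psi)\,dF^*+\frac{\beta\,\mathrm{Var}^*\psi}{4R}.$$
When these two inequalities are added, the variance terms cancel:
$$g_i\le2\Big(\Phi(f_i)-\beta E^*[\Phi(f_{i+1})\mid u_1,\dots,u_i]\Big)+3\xi_i .$$

Multiply by $\beta^{i-t}$ and sum from the first period of the block in which $x_i\le b$. That period is a stopping time, so the terms in $\Phi$ telescope in expectation. Since $|\Phi|\le5R/4$ on $[-R,R]$,
$$E^*\Big[1(\mathcal T_t)\sum_{i=t}^{j-1}\beta^{i-t}g_i\Big]\le5E^*R+3\sum_{i=t}^{j-1}\beta^{i-t}E^*\xi_i .\tag{A.7}$$

*Step 4: the error terms.* Since $H\le i^2$, we have $E^*\varepsilon(\alpha_i)\le Ci^2e^{-i/C}\le C/\sqrt i$. By (A.6), Lemma 5 and the Cauchy–Schwarz inequality,
$$E^*[R\chi_i]+\Lambda_iE^*r_i\le C\Big(\frac{B_i}i+\frac{\Lambda_i}{\sqrt{B_i\,i}}\Big)\le C\Big(\frac{\Lambda_i}i\Big)^{2/3}.$$
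Together with (A.2), this gives
$$E^*\xi_i\le C\big(i^{-1/2}+H^{2/3}i^{-4/3}\big).$$

*Step 5: summation.* Multiply (A.7) by $\beta^{t-n}$ and sum over blocks. By (A.6), the term $\beta^{t-n}E^*R$ for the first block is at most $C\min\{1,H/\sqrt{n+1}\}$.

For a later block this term is at most $C\beta^{t-n}$. The preceding block, starting at $t'$, has exactly $\lceil\sqrt{t'}\rceil$ periods. So $\beta^{t-n}$ is at most $C$ times the sum of $\beta^{i-n}i^{-1/2}$ over that preceding block.

Using Step 1 for the periods before $i_1$, we conclude that the regret is at most $C$ times
$$\sum_{n\le i<i_1}\beta^{i-n}+\min\Big\{1,\frac H{\sqrt{n+1}}\Big\}+\sum_{i\ge i_1}\frac{\beta^{i-n}}{\sqrt i}+H^{2/3}\sum_{i\ge i_1}\frac{\beta^{i-n}}{i^{4/3}},$$
where all sums are restricted to $i<N$. There are two cases.

Case 1: $n\le H$. The first two terms are at most $C\sqrt H$. Splitting the third at $i=H$ bounds it by $2\sqrt H+H/\sqrt H$. The fourth is at most $CH^{2/3}(\sqrt H)^{-1/3}=C\sqrt H$.

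Case 2: $n>H$. The first sum is empty unless $n<i_0$, in which case it is at most $H\le CH/\sqrt n$. The other terms are at most $H/\sqrt n$, since $H^{2/3}i^{-4/3}\le i^{-2/3}$ for $i\ge n$.

In both cases the total is at most $CH/\sqrt{n+H}$. //

**Proof of Theorem 8.** Every distribution $F^*$ on $\{w,w+1\}$ belongs to $\mathcal F(\mu,M)$. Under such a distribution, put $v_i=\bar\ell_i(z_i)-\min\bar\ell_i$. Then $v_i$ is at least $h_0$ times the distance from $z_i$ to $[w,w+1]$.

If no order is placed in a period $i>n$, then $z_{i-1}-z_i\ge w$, so $v_{i-1}+v_i\ge h_0(w-1)\ge4K$. If none is placed in period $n$, then $z_n=0$ and $v_n\ge4K$. The discounted fixed costs saved by skipping orders therefore total at most $\frac12\sum\beta^{i-n}v_i$.

Choosing a minimizer of $\bar\ell_i$ in every period is feasible, because the leftover stock never exceeds $1\le w$. It follows that this policy is optimal, and that every policy satisfies
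$$\mathrm{Regret}\ge\frac12E^*\sum_i\beta^{i-n}v_i .\tag{A.8}$$

Let $\pi_0=h_0/(h+p)\le1/2$. We use Pinsker's inequality and the bound $(\pi-\pi')^2/(\pi'(1-\pi'))$ on the relative entropy between Bernoulli distributions.

(i) Let $\pi=(p-c_n)/(h+p)$, which lies in $[\pi_0,1-\pi_0]$, and let $\nu=\pi_0/(8\sqrt{n+H})$. Let $F^\pm$ put mass $\pi\pm\nu$ on $w$.

In the first $T'=\max\{1,T-1\}$ periods we have $c_i=c_n$, so the slope of $\bar\ell_i$ on $[w,w+1]$ is $\pm(h+p)\nu$. Hence $v_i\ge(h+p)\nu/2$ under $F^+$ if $z_i\ge w+\frac12$, and under $F^-$ if $z_i<w+\frac12$.

The relative entropy per observation is at most $1/(4(n+H))$. For $i<n+H$, the two distributions of $z_i$ are therefore within $1/2$ in total variation. The probabilities of the two errors thus sum to at least $1/2$.

Let $k=\min\{T',\lceil H\rceil\}$, so that $H/2\le k<H+1$. Since $\beta\ge1-1/H$,
$$\sum_{l<k}\beta^l\ge\sum_{l<k}(1-l/H)\ge k/2\ge H/4 .$$
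By (A.8), the regrets under $F^+$ and $F^-$ sum to at least $(h+p)\nu H/32$.

(ii) If the mass on $w+1$ is $\pi\le\pi_0$, then $w$ minimizes every $\bar\ell_i$. Hence
$$V_T^*(0)=cH(w+\pi)+\sum_i\beta^{i-n}\big(K+(p-c_i)\pi\big),$$
which is affine in $\pi$ with slope at least $pH$.

Take $\pi=\pi_0/2\pm\nu$ with $\nu=\pi_0/(16\sqrt{n+1})$. The two values differ by at least $2pH\nu$, while the two sample distributions are within $1/2$ in total variation. The two mean absolute errors of any estimator therefore sum to at least $pH\nu$. //

## REFERENCES

Azoury, K.S. [1985] "Bayes Solution to Dynamic Inventory Models Under Unknown Demand Distribution," *Management Science*, 31, 1150–1160.

Ban, G.-Y. [2020] "Confidence Intervals for Data-Driven Inventory Policies with Demand Censoring," *Operations Research*, 68, 309–326.

Besbes, O. and A. Muharremoglu [2013] "On Implications of Demand Censoring in the Newsvendor Problem," *Management Science*, 59, 1407–1424.

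Davoodi, M., M.N. Katehakis and J. Yang [2022] "Dynamic Inventory Control with Fixed Setup Costs and Unknown Discrete Demand Distribution," *Operations Research*, doi:10.1287/opre.2022.2272.

Ferguson, T.S. [1973] "A Bayesian Analysis of Some Nonparametric Problems," *Annals of Statistics*, 1, 209–230.

Hao, Y., F. Xu and J. Hu [2026] "Online Inventory Optimization via Data-driven Offline Simulation," arXiv:2612.09479.

Iglehart, D.L. [1964] "The Dynamic Inventory Problem with Unknown Demand Distribution," *Management Science*, 10, 429–440.

Larson, C.E., L.J. Olson and S. Sharma [1991] "Optimal Inventory Policies When the Demand Distribution Is Not Known," UCLA Working Paper No. 631. Published in *Journal of Economic Theory*, 101 (2001), 281–300. Theorem numbers refer to the working paper.

Liang, T., A. Rakhlin and K. Sridharan [2015] "Learning with Square Loss: Localization through Offset Rademacher Complexity," *Proceedings of the 28th Conference on Learning Theory*.

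Qin, H., D. Simchi-Levi and R. Zhu [2026] "Information Limits of Multistage Inventory Control: Learning, Valuation, and Censoring," arXiv:2609.37380.

Scarf, H. [1959] "Bayes Solutions of the Statistical Inventory Problem," *Annals of Mathematical Statistics*, 30, 490–508.

______, [1960] "The Optimality of (S,s) Policies in the Dynamic Inventory Problem," in *Mathematical Methods in the Social Sciences 1959* (ed. by K.J. Arrow, S. Karlin and P. Suppes). Stanford: Stanford University Press.

Schäl, M. [1975] "Conditions for Optimality in Dynamic Programming and for the Limit of n-Stage Optimal Policies to Be Optimal," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 32, 179–196.

Shapiro, A., E. Zhou, Y. Lin and Y. Wang [2023] "Episodic Bayesian Optimal Control with Unknown Randomness Distributions," arXiv:2308.08478.

Veinott, A.F. [1966] "On the Optimality of (s,S) Inventory Policies: New Conditions and a New Proof," *SIAM Journal on Applied Mathematics*, 14, 1067–1083.

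Xie, Y., W. Ma and L. Xin [2024] "VC Theory for Inventory Policies," arXiv:2404.11509.

Yuan, H., Q. Luo and C. Shi [2021] "Marrying Stochastic Gradient Descent with Bandits: Learning Algorithms for Inventory Systems with Fixed Costs," *Management Science*, 67, 6089–6115.

Zhang, X., Z. Ye and W.B. Haskell [2020] "Asymptotic Analysis for Data-Driven Inventory Policies," arXiv:2008.08275.

## NOTES

1. Qin, Simchi-Levi and Zhu [2026] use a related truncation in a lost-sales model without order costs. They also show that valuing inherited stock is harder when positive demands can be arbitrarily rare. The bounds defining $\mathcal F(\mu,M)$ exclude that case.

2. Offsetting an empirical process by a quadratic term is a known device in statistical learning; see Liang, Rakhlin and Sridharan [2015]. In the proof of Theorem 7 the quadratic term comes from the Bellman equation.
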